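# An o(1/t) Last-Iterate Rate for Inexact ADMM with Logarithmic–Quadratic Proximal Regularization on Smooth Convex and Sectorial Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Liao and Yuan proved an ergodic $O(1/t)$ gap bound for two inexact alternating direction methods of multipliers with logarithmic-quadratic proximal regularization. We show that the last iterates of the same algorithms have KKT residual and gap $o(1/t)$, provided that each of the two operators is, up to a skew-symmetric linear term, Lipschitz continuous and sectorial on bounded sets. This covers convex programs with locally Lipschitz gradients and all monotone affine operators. No strong monotonicity, rank condition or error bound is assumed. For the relative-error algorithm the rate holds for all admissible parameters. For the absolute-error algorithm it holds for summable tolerances of order $o(1/(k\log k))$, and summability alone gives a residual below $\eta$ within $O(1/\eta)$ iterations. Some assumption on the operators is necessary: for one fixed Lipschitz monotone problem, the residual is not $O(t^{-\alpha})$ for any $\alpha>1/2$.

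**Keywords** Alternating direction method of multipliers · Logarithmic-quadratic proximal regularization · Last-iterate convergence rate · Inexact · Variational inequality

## 1 Introduction

Monotone variational inequalities with two linearly coupled blocks of nonnegative variables arise in convex programming and network equilibrium. The alternating direction method of multipliers (ADMM) [1] treats the blocks one at a time. Adding the logarithmic-quadratic proximal (LQP) term of [2] turns its subproblems into equations [3, 4], and the resulting scheme has an ergodic $O(1/t)$ rate [5].

Li, Liao and Yuan [6] allowed these equations to be solved approximately, either with summable absolute errors or with a constant relative error followed by a correction step. They proved convergence and an $O(1/t)$ bound on a gap function at an average of auxiliary points.

We estimate the KKT residual at the current iterate of these two algorithms, without modifying them. We assume that the operators are, up to skew-symmetric linear terms, Lipschitz continuous and sectorial on bounded sets (Assumption 3.1). For the relative-error algorithm, the residual is then at most a constant times the initial distance to a solution divided by $t$, and it is $o(1/t)$. The absolute-error algorithm obeys the same bound with an explicit error term. The assumption is not made in [6], and we prove that these conclusions are false if it is simply omitted.

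Section 2 gives the model and reviews the known rates. Section 3 develops the estimates common to both algorithms, which are applied in Sects. 4 and 5. Section 6 contains lower bounds, and Sect. 7 concludes.

## 2 Model and Motivation

Let $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times p}$ and $b\in\mathbb R^m$. Let $f:\mathbb R^n_+\to\mathbb R^n$ and $g:\mathbb R^p_+\to\mathbb R^p$ be continuous and monotone. The problem is to find $w^*\in\mathcal W:=\mathbb R^n_+\times\mathbb R^p_+\times\mathbb R^m$ with

$$(w-w^*)^TQ(w^*)\ge0\quad\forall w\in\mathcal W,\qquad w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad Q(w):=\begin{pmatrix}f(x)-A^T\lambda\\g(y)-B^T\lambda\\Ax+By-b\end{pmatrix}.\tag{1}$$

Its solution set $\mathcal W^*$ is assumed nonempty. For $w\in\mathcal W$ we use two measures of accuracy:

$$\operatorname{Res}(w):=\|w-P_{\mathcal W}(w-Q(w))\|,\qquad \operatorname{Gap}(w):=\sup_{w'\in\mathcal W,\ \|w'-w\|\le1}(w-w')^TQ(w').$$

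The first is the KKT residual, and it dominates $\|Ax+By-b\|$. The second is the measure used in [6].

Fix $\mu\in\,]0,1[$ and positive definite diagonal matrices $R,S,H$. For positive vectors put $\ell(v,\bar v)_i:=v_i-\bar v_i+\mu(\bar v_i-\bar v_i^2/v_i)$. Given $w^k\in\operatorname{int}\mathcal W$, let

$$\begin{aligned}f_k(x)&:=f(x)-A^T[\lambda^k-H(Ax+By^k-b)]+R\,\ell(x,x^k),\\ g_k(x,y)&:=g(y)-B^T[\lambda^k-H(Ax+By-b)]+S\,\ell(y,y^k).\end{aligned}$$

The exact step from $w^k$ is the unique $\hat w^{k+1}\in\operatorname{int}\mathcal W$ (see [6, Lemma 3.1]) satisfying

$$f_k(\hat x^{k+1})=0,\qquad g_k(\hat x^{k+1},\hat y^{k+1})=0,\qquad\hat\lambda^{k+1}=\lambda^k-H(A\hat x^{k+1}+B\hat y^{k+1}-b).\tag{2}$$

For unmodified ADMM, the general nonergodic theory gives residuals of order $t^{-1/2}$: the *squared* step is $O(1/t)$ [7], and in fact $o(1/t)$ [8]. Nonergodic estimates of this kind for LQP variants appear in [9, 10]. Chen et al. [11] showed that the KKT residual of classical ADMM has no uniform $O(1/t)$ bound on general convex problems, either at the last iterate or at the average.

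Faster rates are known under strong convexity or related regularity conditions [12], and under error bounds such as those of piecewise linear-quadratic problems [13]. A residual of order $1/t$ can also be obtained by changing the algorithm through Halpern anchoring [14]. The inexact anchored method of [15] attains it with tolerances $O(k^{-\alpha})$, $\alpha>3/2$.

The obstruction to a $1/t$ rate is arbitrarily slow rotation around a solution. The coupling in (1) does create rotation. Our starting point is that the orthant has only finitely many faces. Consequently, for smooth convex problems, slow rotation always comes with proportionate damping (Lemma 3.1). The remaining difficulty is that the inexact iterations are not known to be nonexpansive or to have monotone residuals. We overcome it by comparing them with a continuous flow on dyadic blocks of iterations.

## 3 Preliminaries

### 3.1 Some Basic Definitions and Properties

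Set

$$G:=\operatorname{diag}\big((1+\mu)R,\ (1+\mu)S+B^THB,\ H^{-1}\big),\qquad G_0:=\operatorname{diag}(R,S,H^{-1}).$$

We write $\langle u,v\rangle:=u^TGv$ and $|v|:=\langle v,v\rangle^{1/2}$, and reserve $\|\cdot\|$ for the Euclidean norm. Distances to $\mathcal W^*$ are measured in $|\cdot|$.

For $z\in\mathbb R^{n+p+m}$, define the resolvent $Jz\in\mathcal W$ and $Y(z):=z-Jz$ by

$$(w-Jz)^T[Q(Jz)-GY(z)]\ge0\qquad\forall w\in\mathcal W.\tag{3}$$

The following facts are standard [16]. The maps $J$ and $Y$ are well defined and firmly nonexpansive for $|\cdot|$, and the zero set of $Y$ is the closed convex set $\mathcal W^*$. Taking $z=w$ in (3) and using monotonicity gives

$$|Y(w)|\le|G^{-1}Q(w)|\qquad\forall w\in\mathcal W.\tag{4}$$

The flow $\Phi_\tau$ of $\dot z=-Y(z)$ is nonexpansive, fixes $\mathcal W^*$ pointwise, and satisfies

$$\exp(-\tau)|Y(z)|\le|Y(\Phi_\tau z)|\le|Y(z)|,\qquad \mathcal E(z):=\int_0^\infty|Y(\Phi_\tau z)|^2d\tau\le\tfrac12\operatorname{dist}(z,\mathcal W^*)^2.\tag{5}$$

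**Definition 3.1** Let $\kappa\ge1$. A square matrix $M$ is *$\kappa$-sectorial* iff

$$2u^TMv\le\kappa\,(u^TMu+v^TMv)\qquad\forall u,v.\tag{6}$$

Equivalently, $v^TMv\ge0$ and $|u^TMv|\le\kappa(u^TMu)^{1/2}(v^TMv)^{1/2}$ for all $u,v$. A Lipschitz map on an open set is $\kappa$-sectorial iff its Jacobian is $\kappa$-sectorial almost everywhere.

Since (6) is linear in $M$, the property is preserved by sums and by mollification. It also passes to locally uniform limits with a common Lipschitz constant, because the Jacobians then converge as distributions.

**Assumption 3.1** There are skew-symmetric matrices $Z_f,Z_g$ such that, on each bounded open subset of $\mathbb R^{n+p}_{++}$, the map

$$F_0(x,y):=(f(x)-Z_fx,\ g(y)-Z_gy)$$

is $L$-Lipschitz and $\kappa_0$-sectorial for some $L$ and $\kappa_0$. We say that the assumption holds *globally* if one pair $(L,\kappa_0)$ works on the whole open orthant.

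*Remark 3.1* The assumption holds if each of $f,g$ is a sum of maps of the following kinds.

- (i) Gradients of convex functions, Lipschitz on bounded sets. Here $\kappa_0=1$.
- (ii) Monotone affine maps. After the skew part is removed, $\kappa_0=1$.
- (iii) Maps $x\mapsto P^T\phi(Px)$, where $P$ is any matrix and $\phi$ is $C^1$, Lipschitz and strongly monotone. Path costs in asymmetric traffic equilibrium have the form $P^T\phi(Px)$.

Under Assumption 3.1 we have $Q(w)=Q_0(w)+Zw$, where

$$Q_0(w):=\begin{pmatrix}F_0(x,y)\\-b\end{pmatrix},\qquad Z:=\begin{pmatrix}Z_f&0&-A^T\\0&Z_g&-B^T\\A&B&0\end{pmatrix}.$$

Let $\varsigma>0$ be the smallest nonzero singular value among the principal submatrices $Z_{II}$ for which $I$ contains all indices of $\lambda$. Put $\varsigma=\infty$ if there is none. If $Z_f$ and $Z_g$ vanish, $\varsigma$ is the smallest nonzero singular value of a column submatrix of $[A\ B]$.

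Fix $w^*\in\mathcal W^*$ and a radius $\varrho$, and put $\mathcal B:=\{z:|z-w^*|<\varrho\}$. This ball is invariant under $J$ and $\Phi_\tau$. From now on, $L$ and $\kappa_0$ are constants valid for $Q_0$ on $\{w\in\operatorname{int}\mathcal W:|w-w^*|<2\varrho\}$. In the global case we take $\varrho=\infty$.

By (3), $Jw=P_{\mathcal W}(Jw-Q(Jw)+GY(w))$. Hence

$$\operatorname{Res}(w)\le(2+L+\|Z\|+\|G\|)\,\|Y(w)\|\qquad\forall w\in\mathcal W\cap\mathcal B.\tag{7}$$

For $w'\in\mathcal W$, monotonicity and (3) also give

$$(w-w')^TQ(w')\le\langle Y(w),Jw-w'\rangle+Y(w)^TQ(w').\tag{8}$$

Thus $\operatorname{Gap}(w)=O(|Y(w)|)$ on bounded subsets of $\mathcal W$, and it suffices to estimate $|Y(w^t)|$.

### 3.2 Two Key Lemmas

The map $Q$ is not sectorial unless $A$ and $B$ vanish. Nevertheless, $GY$ is.

**Lemma 3.1** *Under Assumption 3.1, $GY$ is $\kappa$-sectorial on $\mathcal B$, where*

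$$\kappa:=\kappa_0+\frac{\|G\|+\kappa_0^2L}{\varsigma}.\tag{9}$$

*Proof* It is enough to treat finite $\varrho$. Suppose first that $Q_0$ is smooth on a neighborhood of $\mathcal W$. Let $J$ be differentiable at $z\in\mathcal B$, and put $E:=\nabla Q_0(Jz)$. This matrix is $\kappa_0$-sectorial, and $\|E\|\le L$. Let $I$ consist of the indices of $\lambda$ and the primal indices $i$ with $(Jz)_i>0$.

For a direction $v$, write $v_J:=\nabla J(z)v$ and $v_Y:=\nabla Y(z)v=v-v_J$. If $i\notin I$, the nonnegative function $(J\,\cdot)_i$ vanishes at $z$, so $(v_J)_i=0$. If $i\in I$, then (3) shows that $(Q\circ J-GY)_i$ vanishes near $z$. Therefore

$$(v_J)_{I^c}=0,\qquad ((E+Z)v_J)_I=(Gv_Y)_I.\tag{10}$$

For any two directions $u,v$ it follows that

$$u^TG\nabla Y(z)v=u_J^TEv_J+\langle u_Y,v_Y\rangle+u_J^TZv_J.\tag{11}$$

In particular, $q(v):=v^TG\nabla Y(z)v=v_J^TEv_J+|v_Y|^2$. The first two terms of (11) have sum at most $\kappa_0\sqrt{q(u)q(v)}$.

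Sectoriality of $E$ gives $\|Ev_J\|\le\kappa_0(L\,v_J^TEv_J)^{1/2}$. By (10),

$$\|Z_{II}(v_J)_I\|\le\|Gv_Y\|+\|Ev_J\|\le(\|G\|+\kappa_0^2L)^{1/2}\sqrt{q(v)}.$$

The range of the skew-symmetric matrix $Z_{II}$ is the orthogonal complement of its kernel. Hence

$$|u_J^TZv_J|\le\varsigma^{-1}\|Z_{II}(u_J)_I\|\,\|Z_{II}(v_J)_I\|.$$

These estimates prove the lemma in the smooth case.

In general, replace $Q_0$ by $Q_0^\delta(w):=\int Q_0(w+\delta v)\phi(v)\,dv$, where $\phi$ is a smooth probability density with compact support in the open positive orthant. This map is smooth near $\mathcal W$ and monotone on $\mathcal W$, and it tends to $Q_0$ uniformly on bounded subsets of $\mathcal W$. Adding (3) to the corresponding inequality for the new resolvent $J^\delta$ gives

$$|J^\delta z-Jz|\le|G^{-1}(Q_0^\delta-Q_0)(Jz)|.$$

So $J^\delta\to J$ uniformly on $\mathcal B$. For small $\delta$ and all $z\in\mathcal B$, the matrix $\nabla Q_0^\delta(J^\delta z)$ is therefore $\kappa_0$-sectorial with norm at most $L$. The preceding argument applies to $J^\delta$, and we let $\delta\to0$. □

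For subdifferentials, (12) below with $\kappa=1$ is Brézis's smoothing inequality [16, Theorem 3.2]. Baillon and Haddad [17] extended the smoothing effect to angle-bounded operators. We need the coefficient of $|Y(z)|$ to be exactly one, so we give a proof. It uses a square function of the kind familiar from linear theory; see, e.g., [18].

**Lemma 3.2** *Under Assumption 3.1, for all $z,z'\in\mathcal B$ and $T>0$,*

$$|Y(\Phi_Tz')|\le|Y(z)|+\frac{\kappa}{T}|z'-z|,\tag{12}$$

$$\mathcal E(z')\le\mathcal E(z)+\kappa\big(|Y(z')|+|z'-z|\big)|z'-z|.\tag{13}$$

*Proof* The trajectories starting on the segment $[z,z']$ stay in a compact subset of $\mathcal B$. Mollification preserves monotonicity and the Lipschitz constant of $Y$, as well as sectoriality near this compact set. The mollified flows converge uniformly on $[0,T]$. We may thus assume that $Y$ is smooth when proving estimates on $[0,T]$.

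Put $z_\theta:=z+\theta(z'-z)$ and

$$u:=Y(\Phi_\tau z_\theta),\quad v:=\partial_\theta\Phi_\tau z_\theta,\quad M:=\nabla Y(\Phi_\tau z_\theta),\quad q(\cdot):=\langle M\cdot,\cdot\rangle.$$

Then $\partial_\tau u=-Mu$, $\partial_\tau v=-Mv$ and $\partial_\theta u=Mv$. With Lemma 3.1, this gives

$$\partial_\tau|u|^2=-2q(u),\qquad\partial_\tau|v|^2=-2q(v),\qquad\partial_\theta|u|^2\le2\kappa\sqrt{q(u)q(v)}.$$

Let $V(\theta):=\int_0^T2\tau|u|^2d\tau$. Integration, by parts in the last case, yields

$$\int_0^Tq(v)\,d\tau\le\tfrac12|z'-z|^2,\qquad\int_0^Tq(u)\,d\tau\le\tfrac12|Y(z_\theta)|^2,\qquad\int_0^T\tau^2q(u)\,d\tau\le\tfrac12V(\theta).$$

By the Cauchy–Schwarz inequality, $V'\le2\kappa|z'-z|\sqrt V$. Hence $\sqrt{V(1)}\le\sqrt{V(0)}+\kappa|z'-z|$. Since $|u|$ is nonincreasing in $\tau$, we have $V(0)\le T^2|Y(z)|^2$ and $V(1)\ge T^2|Y(\Phi_Tz')|^2$. This proves (12).

In the same way,

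$$\frac{d}{d\theta}\int_0^T|u|^2d\tau\le\kappa|Y(z_\theta)|\,|z'-z|\le\kappa\big(|Y(z')|+|z'-z|\big)|z'-z|.$$

Integrating in $\theta$, removing the mollification and then letting $T\to\infty$ proves (13). □

### 3.3 Proof Framework of Convergence Rates

We call $\{w^k\}\subset\mathcal W$ *admissible with errors $\{\varepsilon_k\}$* if there are points $\bar w^k\in\mathcal W$ and $w^k_+$, and numbers $a_k\in[a_-,a_+]$, such that $|w^{k+1}-w^k_+|\le\varepsilon_k$ and

$$2a_k(\bar w^k-w)^TQ(\bar w^k)\le|w^k-w|^2-|w^k_+-w|^2-c\,|w^k-\bar w^k|^2\qquad\forall w\in\mathcal W.\tag{14}$$

Here $0<c\le1$ and $0<a_-\le1\le a_+$ are constants. Throughout this subsection $\{w^k\}$ is admissible, and

$$e_k:=|Y(w^k)|,\qquad h_k:=|w^k-\bar w^k|,\qquad\beta:=18a_+^2/c,\qquad c_1:=ca_-^2/18.$$

Comparing proximal iterations with flows is a classical technique; see [19]. The following version does not need Assumption 3.1.

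**Lemma 3.3** *We have $|w^k_+-w^k|\le2h_k\le12a_+e_k/c$. For every $z$,*

$$|w^k_+-\Phi_{a_k}z|^2+c_1e_k^2\le|w^k-z|^2+\beta|Y(z)|^2.\tag{15}$$

*Moreover, let $z^j:=\Phi_{a_k+\dots+a_{j-1}}z$ for $j\ge k$. Then*

$$\Big(|w^j-z^j|^2+c_1\sum_{i=k}^{j-1}e_i^2\Big)^{1/2}\le|w^k-z|+\Big(\beta\sum_{i=k}^{j-1}|Y(z^i)|^2\Big)^{1/2}+\sum_{i=k}^{j-1}\varepsilon_i.\tag{16}$$

*Proof* Write $\Delta:=w^k_+-w^k$, $a:=a_k$ and $h:=h_k$. Taking $w=\bar w^k$ in (14) gives $|w^k_+-\bar w^k|\le h$, so $|\Delta|\le2h$.

By monotonicity and (3), $(\bar w^k-Jz)^TQ(\bar w^k)\ge\langle Y(z),\bar w^k-Jz\rangle$. Taking $w=Jz$ in (14), we obtain for every $z$

$$2\langle\Delta+aY(z),\,w^k-Jz\rangle\le2ah|Y(z)|-|\Delta|^2-ch^2.\tag{17}$$

With $z=w^k$ this gives $e_k\le h+|\Delta|/a\le3h/a_-$. Thus $c_1e_k^2\le ch^2/2$.

For $\theta\in[0,1]$, put $u_\theta:=Y(\Phi_{\theta a}z)$ and

$$v_\theta:=w^k+\theta\Delta-\Phi_{\theta a}z=(w^k-J\Phi_{\theta a}z)+\theta\Delta-u_\theta.$$

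Apply (17) at $\Phi_{\theta a}z$. Since $|1-\theta a|\le a_+$ and $|u_\theta|\le|Y(z)|$,

$$\begin{aligned}\frac d{d\theta}|v_\theta|^2=2\langle\Delta+au_\theta,v_\theta\rangle&\le(2\theta-1)|\Delta|^2-ch^2+2ah|u_\theta|-2(1-\theta a)\langle\Delta,u_\theta\rangle\\&\le(2\theta-1)|\Delta|^2-ch^2+6a_+h|Y(z)|.\end{aligned}$$

Integration and Young's inequality give

$$|w^k_+-\Phi_az|^2+\tfrac c2h^2\le|w^k-z|^2+\beta|Y(z)|^2.$$

This implies (15). With $z=w^k$ it also gives $h\le6a_+e_k/c$.

Let $U_j$ be the left side of (16). By (15) and the triangle inequality,

$$U_{j+1}\le(U_j^2+\beta|Y(z^j)|^2)^{1/2}+\varepsilon_j.$$

For $\alpha\ge0$, the function $U\mapsto(U^2+\alpha)^{1/2}$ is nondecreasing and $1$-Lipschitz on $[0,\infty[$. Induction therefore gives $U_j\le(U_k^2+\beta\sum_i|Y(z^i)|^2)^{1/2}+\sum_i\varepsilon_i$, and (16) follows. □

Taking $z=w^*$ in (16) gives

$$|w^j-w^*|\le|w^0-w^*|+\sum_{i<j}\varepsilon_i.\tag{18}$$

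For the rest of this subsection, Assumption 3.1 is in force. Either it holds globally and $\varrho=\infty$, or the errors are summable and $\varrho>|w^0-w^*|+\sum_k\varepsilon_k$. In both cases all $w^k$ lie in $\mathcal B$. Define

$$\Lambda:=\frac{2\kappa}{a_-},\qquad N_0:=\Big\lceil\frac{(32\beta\Lambda)^2}{c_1}\Big\rceil,\qquad\Psi(w,N):=\inf_{z\in\mathcal B}\Big\{|Y(z)|+\frac\Lambda N|w-z|\Big\}.$$

The next lemma halves the scale $N$ at a multiplicative cost that tends to one as $N$ grows.

**Lemma 3.4** *For all integers $k\ge0$ and $N\ge N_0$,*

$$\Psi(w^{k+2N},N/2)\le\Big(1+4\Lambda\sqrt{\beta/N}\Big)\Psi(w^k,N)+\frac{3\Lambda}N\sum_{i=k}^{k+2N-1}\varepsilon_i.$$

*Proof* Fix $z\in\mathcal B$. Let $v:=|Y(z)|$, let $\varepsilon$ be the sum of errors in the statement, and put

$$D:=|w^k-z|+\sqrt{\beta N}\,v+\varepsilon.$$

By (5) and (16), $c_1\sum_{i=k}^{k+N-1}e_i^2\le D^2$. Choose $j\in[k,k+N-1]$ with $e_j\le D/\sqrt{c_1N}$. For this $j$, the same inequalities give $|w^j-z^j|\le D$ and $|Y(z^j)|\le v$.

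Now restart the flow at $w^j$. By (5) and (12),

$$|Y(\Phi_\tau w^j)|\le v+\min\{e_j,\kappa D/\tau\}.\tag{19}$$

Let $z':=\Phi_{a_j+\dots+a_{k+2N-1}}w^j\in\mathcal B$. The elapsed time is at least $a_-N$, so

$$|Y(z')|\le v+\Lambda D/(2N).\tag{20}$$

Comparison with an integral and the choice of $N_0$ give

$$e_j^2+\sum_{i\ge1}\min\Big\{e_j,\frac{\Lambda D}{2i}\Big\}^2\le e_j^2+\Lambda De_j\le D^2\Big(\frac1{c_1N}+\frac\Lambda{\sqrt{c_1N}}\Big)\le\frac{D^2}{16\beta}.$$

Apply (16) from index $j$ with initial point $w^j$. By (19) and Minkowski's inequality,

$$|w^{k+2N}-z'|\le\sqrt{2\beta N}\,v+D/4+\varepsilon.\tag{21}$$

Combining (20) and (21), we find

$$|Y(z')|+\frac{2\Lambda}N|w^{k+2N}-z'|\le v+\frac\Lambda N|w^k-z|+(1+2\sqrt2)\Lambda\sqrt{\beta/N}\,v+\frac{3\Lambda\varepsilon}N.$$

Since $1+2\sqrt2<4$, taking the infimum over $z$ completes the proof. □

**Theorem 3.1** *In the setting above, for every $t\ge0$,*

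$$e_t\le12N_0\Big(\frac{|w^0-w^*|}{t+1}+\sum_{k=0}^{t-1}\frac{\varepsilon_k}{t-k}\Big).\tag{22}$$

*If, in addition, $\{w^k\}$ converges to a solution, $\sum_k\varepsilon_k<\infty$ and $\varepsilon_k=o(1/(k\log k))$, then $e_t=o(1/t)$.*

*Proof* Put $N_i:=2^iN_0$ and $t_i:=t-2(N_i-N_0)$, and let $i_*$ be the largest $i$ with $t_i\ge0$. For $i\le i_*$ set $\Psi_i:=\Psi(w^{t_i},N_i/2)$.

We have $t_i-t_{i+1}=2N_i$ and $4\Lambda\sqrt{\beta/N_i}\le2^{-i/2}/8$. Also $t-k<4N_i$ whenever $k\ge t_{i+1}$. For $i<i_*$, Lemma 3.4 thus gives

$$\Psi_i\le\Big(1+\frac{2^{-i/2}}8\Big)\Psi_{i+1}+12\Lambda\sum_{k=t_{i+1}}^{t_i-1}\frac{\varepsilon_k}{t-k}.$$

Maximality of $i_*$ implies $t+1\le4N_{i_*}$. Choosing $z=w^*$ in the definition of $\Psi$ and using (18),

$$\Psi_{i_*}\le\frac{8\Lambda}{t+1}\Big(|w^0-w^*|+\sum_{k<t_{i_*}}\varepsilon_k\Big).$$

Since $\prod_{i\ge0}(1+2^{-i/2}/8)<2$, the number $\Psi_0$ is at most $24\Lambda$ times the bracket in (22). Finally, $e_t\le|Y(z)|+|w^t-z|$ for all $z$, and $N_0\ge2\Lambda$. Hence $e_t\le N_0\Psi_0/(2\Lambda)$, which proves (22).

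For the last assertion, take $w^*$ to be the limit $w^\infty$ and fix $\varrho>\sup_k|w^k-w^\infty|+\sum_k\varepsilon_k$. Applying (22) to the sequence starting at $\lfloor t/2\rfloor$ gives

$$e_t\le12N_0\Big(\frac2t|w^{\lfloor t/2\rfloor}-w^\infty|+(1+\log t)\sup_{k\ge\lfloor t/2\rfloor}\varepsilon_k\Big)=o(1/t).\qquad\square$$

The second estimate does not require any pointwise decay of the errors.

**Theorem 3.2** *In the same setting, there is a constant $K_1$, depending only on $\kappa,c,a_\pm$, with the following property. For $z\in\mathcal B$, $\eta\in\,]0,\infty]$ and $t\ge0$, with $\varepsilon_{-1}:=|w^0-z|$,*

$$\sum_{k=0}^t\min\{e_k,\eta\}^2\le K_1\Big(\mathcal E(z)+\sum_{k=-1}^{t-1}\varepsilon_k\min\{\varepsilon_k,\eta\}\Big).\tag{23}$$

*Proof* Put $c_2:=(1-\exp(-2a_-))/2$ and $\Gamma:=4\beta\kappa^2/c_2^2\ge1$. We follow the flow, pulling it slightly towards $w^k$ before each step. Starting from $z^0:=z$, define

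$$\delta_k:=|w^k-z^k|,\qquad\pi_k:=\min\{\eta,\delta_k/\Gamma\}.$$

Let $\hat z^k$ be the point of the segment $[z^k,w^k]$ at distance $\pi_k$ from $z^k$. Put $v_k:=|Y(\hat z^k)|$ and $z^{k+1}:=\Phi_{a_k}\hat z^k$. All these points lie in $\mathcal B$.

By (5), (13) and Young's inequality,

$$\mathcal E(z^{k+1})\le\mathcal E(\hat z^k)-c_2v_k^2\le\mathcal E(z^k)-\frac{c_2}2v_k^2+\frac{\kappa^2}{c_2}\pi_k^2.$$

With all sums taken over $0\le k\le t$, it follows that

$$\sum v_k^2\le\frac2{c_2}\mathcal E(z)+\frac{2\kappa^2}{c_2^2}\sum\pi_k^2.\tag{24}$$

Consider the nondecreasing convex function $\chi(\delta):=\int_0^\delta\min\{\eta,\tau/\Gamma\}\,d\tau$. We have $\chi'(\delta_k)=\pi_k$, and $\chi'$ is $1$-Lipschitz, so $\chi(\delta_k-\pi_k)\le\chi(\delta_k)-\pi_k^2/2$. Moreover, $\tau\mapsto\chi(\sqrt\tau)$ is $1/(2\Gamma)$-Lipschitz. Hence (15), applied at $\hat z^k$, gives

$$\chi(|w^k_+-z^{k+1}|)\le\chi(\delta_k)-\frac12\pi_k^2+\frac\beta{2\Gamma}v_k^2.$$

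By convexity, $\chi(\delta_{k+1})\le\chi(|w^k_+-z^{k+1}|)+\pi_{k+1}\varepsilon_k$ and $\chi(\delta_0)\le\pi_0\varepsilon_{-1}$. Summing and using (24), we get

$$\frac14\sum\pi_k^2\le\mathcal E(z)+\sum\pi_k\varepsilon_{k-1}.$$

For $0\le\pi\le\eta$ we have $\pi\varepsilon\le\pi^2/8+2\varepsilon\min\{\varepsilon,\eta\}$. Therefore

$$\sum\pi_k^2\le8\mathcal E(z)+16\sum\varepsilon_{k-1}\min\{\varepsilon_{k-1},\eta\}.$$

Finally, $e_k\le v_k+\delta_k$ implies $\min\{e_k,\eta\}\le v_k+\Gamma\pi_k$. Together with (24), this proves (23). □

In Sects. 4 and 5, $K$ denotes constants that depend only on $A,B,Z_f,Z_g,L,\kappa_0$ and the fixed parameters of the algorithm. In the global case they are independent of $b$ and $w^0$. Stopping tests are omitted, so the sequences are infinite.

## 4 The First Algorithm

### 4.1 Algorithm 1

**Algorithm 1** ([6]) Choose $w^0\in\operatorname{int}\mathcal W$ and tolerances $\nu_k\ge0$ with $\sum_k\nu_k<\infty$.

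*Step 1.* With $\hat w^{k+1}$ as in (2), find positive $x^{k+1},y^{k+1}$ such that $\|x^{k+1}-\hat x^{k+1}\|\le\nu_k$ and $\|y^{k+1}-\hat y^{k+1}\|\le\nu_k$.

*Step 2.* Set $\lambda^{k+1}:=\lambda^k-H(Ax^{k+1}+By^{k+1}-b)$.

### 4.2 Convergence Rate

Put $\bar w^k:=(\hat x^{k+1},\hat y^{k+1},\lambda^k-H(A\hat x^{k+1}+By^k-b))$. By [6, Lemma 4.2], the exact step from any $w^k\in\operatorname{int}\mathcal W$ satisfies

$$2(\bar w^k-w)^TQ(\bar w^k)\le|w^k-w|^2-|\hat w^{k+1}-w|^2-(1-\mu)\|w^k-\bar w^k\|_{G_0}^2\quad\forall w\in\mathcal W,\tag{25}$$

where $\|v\|_{G_0}^2:=v^TG_0v$.

**Theorem 4.1** *Let Assumption 3.1 hold, let $w^*\in\mathcal W^*$, and let $\{w^k\}$ be generated by Algorithm 1.*

*(i) For every $t\ge0$,*

$$\operatorname{Res}(w^t)\le K\Big(\frac{|w^0-w^*|}{t+1}+\sum_{k=0}^{t-1}\frac{\nu_k}{t-k}\Big).$$

*(ii) If also $\nu_k=o(1/(k\log k))$, then $\operatorname{Res}(w^t)$ and $\operatorname{Gap}(w^t)$ are $o(1/t)$. This includes $\nu_k=O(k^{-\alpha})$ for every $\alpha>1$.*

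*(iii) For every $\eta>0$, at most $K(|w^0-w^*|+\sum_k\nu_k)/\eta$ indices $k$ satisfy $\operatorname{Res}(w^k)>\eta$.*

*(iv) If Assumption 3.1 holds globally, summability of $\{\nu_k\}$ may be dropped in (i). In that case we also have $\sum_k\operatorname{Res}(w^k)^2\le K(|w^0-w^*|^2+\sum_k\nu_k^2)$.*

*Proof* Steps 1 and 2 give $|w^{k+1}-\hat w^{k+1}|\le C\nu_k$, where $C$ depends only on $A,B,H,G$. By (25), the sequence is admissible with $a_k=1$, $w^k_+=\hat w^{k+1}$ and $\varepsilon_k=C\nu_k$. It converges to a solution by [6, Theorem 4.1]. Thus (i) and (ii) follow from Theorem 3.1, (7) and (8).

Take $z=w^*$ in (23). Then $\mathcal E(z)=0$, and

$$\eta^2\,\#\{k:e_k>\eta\}\le K_1\eta\Big(|w^0-w^*|+\sum_{k\ge0}\varepsilon_k\Big).$$

Together with (7), this proves (iii). For (iv), take $\varrho=\infty$ and use (22), and then (23) with $z=w^*$ and $\eta=\infty$. □

## 5 The Second Algorithm

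### 5.1 Algorithm 2

**Algorithm 2** ([6]) Let $R=rI$ and $S=sI$ with $r,s>0$. Choose $\nu,\sigma\in\,]0,1[$, $\gamma\in\,]0,2[$ and $w^0\in\operatorname{int}\mathcal W$.

*Step 1.* Find positive $\tilde x^k,\tilde y^k$ such that $\xi_x^k:=-f_k(\tilde x^k)$ and $\xi_y^k:=-g_k(\tilde x^k,\tilde y^k)$ satisfy

$$\|\xi_x^k\|\le\nu r(1-\mu)\|x^k-\tilde x^k\|,\qquad\|\xi_y^k\|\le\nu s(1-\mu)\|y^k-\tilde y^k\|.\tag{26}$$

Set $\tilde\lambda^k:=\lambda^k-H(A\tilde x^k+B\tilde y^k-b)$.

*Step 2.* With $\xi^k:=(\xi_x^k,\xi_y^k,0)$, compute $d^k:=w^k-\tilde w^k-G^{-1}\xi^k$ and

$$\varphi_k:=(\lambda^k-\tilde\lambda^k)^TB(y^k-\tilde y^k)+\langle w^k-\tilde w^k,d^k\rangle-\mu\big(r\|x^k-\tilde x^k\|^2+s\|y^k-\tilde y^k\|^2\big).$$

Put $\alpha_k^*:=\varphi_k/|d^k|^2$ and

$$w^{k+1}:=(1-\sigma)w^k+\sigma P_{\mathcal W,G}(w^k-\gamma\alpha_k^*d^k),$$

where $P_{\mathcal W,G}$ is the projection for the norm $|\cdot|$. If $d^k=0$, put $w^{k+1}:=w^k$.

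### 5.2 Convergence Rate

**Proposition 5.1** *For continuous monotone $f$ and $g$, the sequence generated by Algorithm 2 is admissible with zero errors. The constants $c,a_\pm$ depend only on $B$ and the parameters.*

*Proof* Put $\bar w^k:=(\tilde x^k,\tilde y^k,\lambda^k-H(A\tilde x^k+By^k-b))$. The proof of [6, Corollary 5.2] and the identity [6, (62)] give

$$\tfrac12(1-\mu)(1-\nu)\|w^k-\bar w^k\|_{G_0}^2\le\varphi_k\le\langle w^k-\bar w^k,d^k\rangle.$$

Thus $c_3h_k^2\le\varphi_k\le h_k|d^k|$ for some $c_3>0$. If $d^k=0$, then $\bar w^k=w^k$, and Step 1 shows that $Q(w^k)=0$. In that case (14) is trivial.

Otherwise $\varphi_k^2\le\varphi_k|d^k|^2/c_3$, so $\alpha_k^*\le1/c_3$. By [6, Corollary 5.1], $\alpha_k^*\ge1/4$. With $a_k:=\sigma\gamma\alpha_k^*$, [6, Lemma 5.1] states that

$$2a_k(\bar w^k-w)^TQ(\bar w^k)\le|w^k-w|^2-|w^{k+1}-w|^2-(2-\gamma)a_k\varphi_k\qquad\forall w\in\mathcal W.$$

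This gives (14) with $w^k_+=w^{k+1}$. □

**Theorem 5.1** *Let Assumption 3.1 hold, let $w^*\in\mathcal W^*$, and let $\{w^k\}$ be generated by Algorithm 2 with any of its allowed parameters. Then*

$$\operatorname{Res}(w^t)+\|w^{t+1}-w^t\|\le\frac{K\,|w^0-w^*|}{t+1}\qquad\forall t\ge0.\tag{27}$$

*Moreover, $\operatorname{Res}(w^t)$, $\operatorname{Gap}(w^t)$ and $\|w^{t+1}-w^t\|$ are $o(1/t)$.*

*Proof* The sequence converges to a solution by [6, Theorem 5.1]. Proposition 5.1 and Theorem 3.1 give $e_t\le12N_0|w^0-w^*|/(t+1)$ and $e_t=o(1/t)$. The conclusions follow from (7), (8) and the first assertion of Lemma 3.3. □

*Remark 5.1* For fixed $c$ and $a_\pm$, we have $N_0=O(\kappa^2)$ with $\kappa$ given by (9). For convex programs with $L$-Lipschitz gradients, one constant $K$ therefore serves for all objectives and all right-hand sides $b$. By (27), the stopping test $\|w^{k+1}-w^k\|\le\eta$ used in [6] is met within $O(1/\eta)$ iterations.

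### 5.3 Omitting the Correction Step

The authors of [6] expected relaxed inexactness criteria to require a correction step. Under the global form of Assumption 3.1, the residual converges without one if the constant tolerance is small.

**Theorem 5.2** *Let Assumption 3.1 hold globally, and replace Step 2 of Algorithm 2 by $w^{k+1}:=\tilde w^k$. There is $\bar\nu>0$, independent of $b$ and $w^0$, such that for $\nu\le\bar\nu$,*

$$\sum_k\operatorname{Res}(w^k)^2\le K\operatorname{dist}(w^0,\mathcal W^*)^2.$$

*If $\mathcal W^*$ is also bounded, then $\operatorname{dist}(w^k,\mathcal W^*)\to0$ and $\min_{k\le t}\operatorname{Res}(w^k)=o(1/t)$.*

*Proof* The maps $f_k$ and $g_k(x,\cdot)$ are strongly monotone with moduli $r$ and $s$. By (2) and (26),

$$\|\tilde x^k-\hat x^{k+1}\|\le\nu\|x^k-\tilde x^k\|,\qquad\|\tilde y^k-\hat y^{k+1}\|\le\nu\|y^k-\tilde y^k\|+\frac{\|B^THA\|}s\|\tilde x^k-\hat x^{k+1}\|.$$

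By (25), the sequence is admissible with $w^k_+=\hat w^{k+1}$ and $\varepsilon_k:=|\tilde w^k-\hat w^{k+1}|$. The bounds above and the multiplier updates give

$$\varepsilon_k\le C\nu|w^k-\tilde w^k|\le C\nu(2h_k+\varepsilon_k),$$

where $C$ does not depend on $\nu$. If $C\nu\le1/2$, Lemma 3.3 yields $\varepsilon_k\le C'\nu e_k$. Choose $\bar\nu$ so that $C\bar\nu\le1/2$ and $K_1(C'\bar\nu)^2\le1/2$.

Apply (23) from index $k$, with $z=w^k$ and $\eta=\infty$. Absorbing the error sum into the left side and then letting $t\to\infty$, we obtain

$$U_k:=\sum_{j\ge k}e_j^2\le2K_1\mathcal E(w^k).$$

The first assertion follows from (5) and (7). In particular, $e_k\to0$.

Let $\mathcal W^*$ be bounded and $\delta>0$. By compactness, $m_\delta:=\min\{|Y(z)|:\operatorname{dist}(z,\mathcal W^*)=\delta\}>0$. Suppose $\operatorname{dist}(w,\mathcal W^*)\ge\delta$. Let $w^\circ$ be the solution nearest to $w$, and let $z\in[w^\circ,w]$ be at distance $\delta$ from $w^\circ$. Then

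$$\delta|Y(w)|\ge\langle Y(w),z-w^\circ\rangle\ge\langle Y(z),z-w^\circ\rangle\ge|Y(z)|^2\ge m_\delta^2.$$

Hence $e_k\to0$ forces $\operatorname{dist}(w^k,\mathcal W^*)\to0$.

By (5) and (12),

$$\mathcal E(w^k)\le\int_0^\infty\min\{e_k,\ \kappa\operatorname{dist}(w^k,\mathcal W^*)/\tau\}^2d\tau=2\kappa e_k\operatorname{dist}(w^k,\mathcal W^*).$$

So there are positive numbers $D_t\to0$ with $U_k\le D_te_k$ for all $k\ge t$. For such $k$ we have $U_k-U_{k+1}=e_k^2\ge U_k^2/D_t^2$. Thus $1/U_{k+1}\ge1/U_k+1/D_t^2$ as long as $U_{k+1}>0$, and so $U_{2t}\le D_t^2/t$. Consequently $\min_{2t\le k<3t}e_k\le D_t/t$. □

## 6 Lower Bounds

We show that the order of the uniform bound (27) is optimal, and that monotonicity and Lipschitz continuity cannot replace Assumption 3.1. In this section, "the algorithm" means either Algorithm 2, or Algorithm 1 with $\nu_k\equiv0$, $R=rI$ and $S=sI$. Its parameters are fixed arbitrarily.

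We take $p=m=1$, $A=0$, $B=b=1$, $g=0$ and $(y^0,\lambda^0)=(1,0)$. When $(y^k,\lambda^k)=(1,0)$, we have $g_k(x,y)=(y-1)(H+s+s\mu/y)$, so (2) or (26) forces $y=1$. The algorithm, $J$ and $\Phi_\tau$ therefore all preserve $(y,\lambda)=(1,0)$. On this set, $|\cdot|$-distances are a fixed multiple of Euclidean distances in $x$.

**Proposition 6.1** *There is $c'>0$ with the following property. For each $t\ge1$, the problem with $n=1$, $f\equiv c'/t$ and $x^0=1$ satisfies $\operatorname{Res}(w^t)\ge c'/t$.*

These problems share $L=0$, $\kappa_0=1$, the matrix $Z$ and the solution $(0,1,0)$.

*Proof* By (5) and (16), $|w^t-w^0|\le(a_+t+\sqrt{\beta t})e_0$. By (4), $e_0\le Cc'/t$. For small $c'$ we thus have $x^t\ge1/2\ge c'/t$. Then $\operatorname{Res}(w^t)=\min\{x^t,c'/t\}=c'/t$. □

Slow rotation is the usual source of lower bounds for ADMM. The example in [8] is infinite-dimensional, and the one in [11] depends on the horizon. We superpose rotations at different scales to obtain a single planar operator.

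**Theorem 6.1** *There is a Lipschitz continuous monotone $f:\mathbb R^2\to\mathbb R^2$ for which the problem above has the unique solution $w^*=(x^*,1,0)$, where $x^*=(1,1)$, and the following holds. For every $x^0\ne x^*$ sufficiently close to $x^*$,*

$$\limsup_{t\to\infty}t^\alpha\operatorname{Res}(w^t)=\infty\qquad\forall\alpha>1/2.$$

*Proof* In the plane, let $\mathbf n$ and $\mathbf t$ be the radial and tangential unit vectors at a point $u$ of norm $\rho$. Define

$$\psi(u):=(\log\rho)\,\mathbf n+\frac{(\rho-1)^2}\rho\,\mathbf t\quad(\rho\ge1),\qquad\psi(u):=0\quad(\rho\le1).$$

For $\rho>1$, its Jacobian in the frame $(\mathbf n,\mathbf t)$ is

$$\begin{pmatrix}1/\rho&-(1-1/\rho)^2\\1-1/\rho^2&(\log\rho)/\rho\end{pmatrix}.$$

The entries are bounded by one in absolute value. The symmetric part has positive diagonal and determinant $\rho^{-2}[\log\rho-(1-1/\rho)^2]\ge0$. Hence $\psi$ is monotone and $2$-Lipschitz.

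Let $\rho_1:=1/4$, $\omega_j:=\rho_j^{\,j}$ and $\rho_{j+1}:=\omega_j^2\rho_j$. Then $\omega_j\le1/4$ and $\sum_{i>j}\omega_i\le\omega_j^2$. The map

$$f(x^*+u):=\sum_{j\ge1}\omega_j\rho_{j+1}\,\psi(u/\rho_{j+1})$$

is monotone and Lipschitz. For $\|u\|\le\rho_j$, the terms of index less than $j$ vanish. Using $\omega_j\log(1/\omega_j)\le1$, we get

$$\|f(x^*+u)\|\le3\omega_j\|u\|,\qquad u^Tf(x^*+u)\le4\omega_j^2\rho_j^2\qquad(\|u\|\le\rho_j).\tag{28}$$

All terms have nonnegative tangential component. Keeping only the $j$th gives

$$\|f(x^*+u)\|\ge\omega_j\rho_j/8\qquad(\rho_j/4\le\|u\|\le\rho_j).\tag{29}$$

The tangential component of $f$ is positive for $u\ne0$. Thus $w^*$ is an isolated solution, and by convexity of $\mathcal W^*$ it is the only one.

Put $u^k:=x^k-x^*$. By (14) and the convergence theorems of [6], $\|u^k\|$ is nonincreasing and tends to zero. Below, $C$ denotes constants independent of $j$. Lemma 3.3, (4) and (28) give $\|u^{k+1}-u^k\|\le C\omega_j\|u^k\|$ whenever $\|u^k\|\le\rho_j$. If $u^0\ne0$ is small enough, it follows that $\|u^{k+1}\|\ge\|u^k\|/2$ for all $k$. For every large $j$ there is therefore an index $k_j$ with $\rho_j/2\le\|u^{k_j}\|\le\rho_j$.

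Let $z:=\Phi_\tau w^{k_j}$. The $x$-components of $z$ and $Jz$ stay within $\rho_j$ of $x^*$. Hence $Jz\in\operatorname{int}\mathcal W$ and $GY(z)=Q(Jz)$. By (28), $|Y(z)|\le C\omega_j\rho_j$ and

$$-\frac12\frac d{d\tau}|z-w^*|^2=|Y(z)|^2+(Jz-w^*)^TQ(Jz)\le C\omega_j^2\rho_j^2.$$

Let $N:=\lfloor\theta/\omega_j^2\rfloor$ with $\theta>0$, and put $t_j:=k_j+N$. During a time of at most $a_+N$, the quantity $|z-w^*|^2$ decreases by at most $C\theta\rho_j^2$. By (16), $w^{t_j}$ is within $C\sqrt\theta\,\rho_j$ of the corresponding point of the flow. For a small $\theta$ independent of $j$, we conclude that $\rho_j/4\le\|u^{t_j}\|\le\rho_j$.

At such points $x-f(x)>0$, so $\operatorname{Res}(w^{t_j})=\|f(x^{t_j})\|$. By (29) and $t_j\ge N$, for large $j$,

$$t_j^\alpha\operatorname{Res}(w^{t_j})\ge\tfrac18(\theta/2)^\alpha\,\omega_j^{1-2\alpha}\rho_j=\tfrac18(\theta/2)^\alpha\,\rho_j^{\,1-j(2\alpha-1)}.$$

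The right side tends to infinity. □

## 7 Conclusions

For operators that are Lipschitz and sectorial on bounded sets up to a skew-symmetric linear term, the ergodic $O(1/t)$ gap bounds of [6] improve to $o(1/t)$ bounds on both the gap and the KKT residual at the last iterate. This holds for Algorithm 2 with all its parameters, and for Algorithm 1 with summable tolerances of order $o(1/(k\log k))$. The order of the uniform estimate (27) is optimal, and no last-iterate residual rate with exponent above $1/2$ holds for all Lipschitz monotone problems. We have not optimized the dependence of the constants on $\kappa$. We also leave open whether the iterates in Theorem 5.2 converge to a single point when the solution is not unique.

## References

1. Glowinski, R., Marrocco, A.: Sur l'approximation par éléments finis d'ordre un et la résolution par pénalisation-dualité d'une classe de problèmes de Dirichlet non linéaires. RAIRO Anal. Numér. **9**(R-2), 41–76 (1975)
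2. Auslender, A., Teboulle, M., Ben-Tiba, S.: A logarithmic-quadratic proximal method for variational inequalities. Comput. Optim. Appl. **12**, 31–40 (1999)
3. Auslender, A., Teboulle, M.: Entropic proximal decomposition methods for convex programs and variational inequalities. Math. Program. **91**, 33–47 (2001)
4. Yuan, X.M., Li, M.: An LQP-based decomposition method for solving a class of variational inequalities. SIAM J. Optim. **21**, 1309–1318 (2011)
5. Tao, M., Yuan, X.M.: On the O(1/t) convergence rate of alternating direction method with logarithmic-quadratic proximal regularization. SIAM J. Optim. **22**, 1431–1448 (2012)
6. Li, M., Liao, L.-Z., Yuan, X.M.: Inexact alternating direction methods of multipliers with logarithmic–quadratic proximal regularization. J. Optim. Theory Appl. **159**, 412–436 (2013)
7. He, B.S., Yuan, X.M.: On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. Numer. Math. **130**, 567–577 (2015)
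8. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115–163. Springer, Cham (2016)
9. Li, M., Li, X.X., Yuan, X.M.: Convergence analysis of the generalized alternating direction method of multipliers with logarithmic–quadratic proximal regularization. J. Optim. Theory Appl. **164**, 218–233 (2015)
10. Bai, J., Ma, Y., Sun, H., Zhang, M.: Iteration complexity analysis of a partial LQP-based alternating direction method of multipliers. arXiv:2103.16752 (2021)
11. Chen, K., Sun, D., Yuan, Y., Zhang, G., Zhao, X.: ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610 (2026)
12. Davis, D., Yin, W.: Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. Math. Oper. Res. **42**, 783–805 (2017)
13. Yang, W.H., Han, D.: Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems. SIAM J. Numer. Anal. **54**, 625–640 (2016)
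14. Sun, D., Yuan, Y., Zhang, G., Zhao, X.: Accelerating preconditioned ADMM via degenerate proximal point mappings. SIAM J. Optim. **35** (2025)
15. Yang, L., Lan, H., Hou, D., Liang, L., Toh, K.-C.: An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem. arXiv:2610.05742 (2026)
16. Brézis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
17. Baillon, J.-B., Haddad, G.: Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones. Israel J. Math. **26**, 137–150 (1977)
18. Le Merdy, C.: $H^\infty$ functional calculus and square function estimates for Ritt operators. Rev. Mat. Iberoam. **30**, 1149–1190 (2014)
19. Peypouquet, J., Sorin, S.: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. **17**, 1113–1163 (2010)
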